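\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{c}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\LR}{LR}

\title{Optimal Depth of Deep Narrow Networks of Width $\max(2m+1,n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By results of Hwang and of Yang, Zhou and Zhou, networks of width $\max(2m+1,n)$ with LeakyReLU, ELU or SELU activation uniformly approximate every continuous map $[0,1]^m\to\R^n$. For $n\ge2m$ no smaller width is sufficient. These results do not bound the depth. We prove that, at the same width, depth $O(\eps^{-m/(2s)})$ gives error $\eps$ on the unit ball of $C^s$, for every $s>0$ and every $(m,n)\ne(1,3)$. For LeakyReLU this order cannot be improved at any fixed width. The upper bound also holds for every continuous activation that is $C^2$ and non-affine on some interval, including CELU, Softplus, GELU and tanh. For $(m,n)=(1,3)$ we obtain this depth at width $4$ and a weaker bound at width $3$. The proof approximates the target by an embedding whose coordinates form an error-correcting code for the input, and builds that embedding from a bounded number of shears.
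\end{abstract}

\section{Introduction}
A deep neural network (DNN) of bounded width can approximate arbitrary continuous maps if its depth is allowed to grow. This Universal Approximation Property (UAP) has been studied in two ways. One asks for the smallest sufficient width and places no restriction on depth. The other asks for the smallest depth that achieves a given error, and allows enough width to store the input and intermediate results.

Write $m$ and $n$ for the input and output dimensions. The main theorem of Yang, Zhou and Zhou \cite{YZZ}, which builds on Hwang \cite{Hwang}, states that width $\max(2m+1,n)$ gives the UAP for ELU, SELU and LeakyReLU with a fixed slope, and that this width is minimal for $n=2m$. We strengthen its conclusion from density to an approximation rate, and we enlarge the class of activations.

\subsection{Why Depth at the Minimum Width is Important}
Reducing the width saves parameters only if the depth does not grow too much. There is a geometric reason to expect such growth. At width $m+n$, a network can keep its input in $m$ neurons while it computes the outputs in the others. At width $n$, every neuron must eventually hold an output. With an injective activation and invertible weight matrices, the network must then deform a flat $m$-cube into an approximation of the target by homeomorphisms of $\R^n$. The argument behind \cite{Hwang,YZZ} obtains this deformation from Whitney's embedding theorem and does not estimate its complexity. We show that it can be carried out with the same order of depth as in a network of any larger fixed width.

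\subsection{Our Contributions}
Put
\[
w_*=\min\{m+n,\ \max(2m+1,n)\},\qquad D=\eps^{-m/(2s)}.
\]
Table~\ref{tab} compares our results with earlier ones. The admissible activations (Definition~\ref{def:act}) include LeakyReLU, ELU, SELU, CELU, Softplus, GELU, SiLU and tanh, each with fixed parameters.
\begin{itemize}
\item For every admissible activation and every $(m,n)\neq(1,3)$, width $w_*$ and depth $O(D)$ give uniform error $\eps$ on the unit ball of $C^s$ (Theorem~\ref{thm:main}). The main case is $n\ge m+2$, where $w_*<m+n$.
\item For LeakyReLU, $n\ge2m$ and $(m,n)\ne(1,3)$, the same networks therefore have the exact minimum width and the optimal order of depth (Theorem~\ref{thm:opt}).
\item For ReLU the same depth is sufficient with one more neuron (Corollary~\ref{cor}).
\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Sufficient width and depth for uniform error $\eps$ on the unit ball of $C^s$.}\label{tab}
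\begin{tabular}{|l|l|l|l|}
\hline
Reference & Activation & Width & Depth\\ \hline\hline
\cite{HS} & ReLU & $m+n$ & $O(\eps^{-m-1})$, $s=1$\\ \hline
\cite{Yar} & ReLU & $2m+10$, for $n=1$ & $O(D)$, $s\le1$\\ \hline
\cite{Siegel} & ReLU & $25m+31$, for $n=1$ & $O(D)$\\ \hline
\cite{LC} & ReLU & $m+11$, for $n=1$ & $O(D)$, $s\le1$\\ \hline
\cite{Hwang} & LeakyReLU & $\max(2m+1,n)$ & no bound\\
 & general & $\max(2m+1,n)+2$ & no bound\\ \hline
\cite{YZZ} & LeakyReLU, ELU, SELU & $\max(2m+1,n)$ & no bound\\ \hline
\textbf{Ours}, $(m,n)\ne(1,3)$ & admissible & $w_*$ & $O(D)$\\
 & ReLU & $w_*+1$ & $O(D)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
Cai \cite{Cai} proved that the UAP requires width at least $\max(m,n)$ for every activation. For continuous injective activations, Kim, Min and Park \cite{KMP} proved that it requires width at least $n+1$ when $m<n\le2m$. Chu and Weinkove \cite{CW} showed that continuous monotone activations require width $m+n$ when $n\le m\in\{2,3,4,7,8\}$. A version of the upper bound $w_*$ for residual networks appears in \cite{ZZY}.

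The order $D$ was obtained by Yarotsky \cite{Yar} for $s\le1$, using the bit extraction method of \cite{BMM}. For higher smoothness see \cite{LSYZ,Siegel,Nagler}. The closest quantitative result is that of Liu and Chen \cite{LC}, who attain the optimal rate for scalar continuous functions at width $m+1$ in $L^p$ and at width $m+11$ in the uniform norm. Hernandez and Zuazua \cite{HZ} obtain $L^p$ rates with controlled weights at width $\max(m,n)+1$. An $L^p$ construction may disregard the gaps between the cells of a grid. In our setting those gaps are the main difficulty.

We use several known ideas. Building narrow networks from single-coordinate maps follows \cite{Teshima,Hwang}. Computing by reversible updates that restore the other registers is in the spirit of Ben-Or and Cleve \cite{BC}. We also use repeated folding \cite{Tel}, multiscale polynomial coding as in \cite{Siegel}, shifted grids \cite{Kol}, the removal of gaps by a median \cite{LSYZ}, the alternating moment curve used to prove Gale's lemma \cite{Gale}, and McShane's extension formula \cite{McS}. The passage below width $m+n$ rests on Lemmas~\ref{lem:sep} and~\ref{lem:slab} and Theorem~\ref{thm:fact}, which to our knowledge are new.

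\subsection{Notations}
\begin{itemize}
\item \textbf{Norms}: $\|\cdot\|$ is the maximum norm, $\langle t\rangle=\dist(t,\Z)$, $t_+=\max(t,0)$, and $\med$ is the median.
\item \textbf{Coordinates}: $z_I=(z_i)_{i\in I}$, and $\hat x=(x_2,\dots,x_d)$ for $x\in\R^d$.
\item \textbf{PL}: continuous and piecewise affine, with finitely many pieces. LeakyReLU is the PL function $\LR_\beta$ equal to $t$ for $t\ge0$ and to $\beta t$ for $t<0$. Here $\beta>0$ and $\beta\ne1$.
\item \textbf{H\"older ball}: for $s>0$ put $r=\lceil s\rceil-1$. The unit ball $\mathcal H^s_{m,n}$ consists of the $C^r$ maps $[0,1]^m\to\R^n$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-H\"older with constant $1$.
\item \textbf{Constants}: $0<\eps<1/2$. Constants, including those in $O(\cdot)$, depend only on $m,n,s$ and the activation. A quantity is \emph{polynomially bounded} if its absolute value is at most $\eps^{-O(1)}$.
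\end{itemize}

\section{Preliminary}
This section defines the networks and develops rules for estimating the depth of a shear.

\subsection{Preliminary of Deep Neural Networks}
\begin{definition}[Networks, Depth and Width]
A network of depth $L$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma$ acts coordinatewise. Its width is the largest dimension of a hidden layer. Let $\mathcal N_w(L)$ be the closure, under locally uniform convergence, of the networks $\R^w\to\R^w$ of width at most $w$ and depth at most $L$.
\end{definition}
Composition is continuous for this convergence, so $\mathcal N_w(L)\circ\mathcal N_w(L')\subset\mathcal N_w(L+L')$. No bound is imposed on the weights.

\begin{definition}[Admissible Activation Function]\label{def:act}
A continuous $\sigma:\R\to\R$ is \emph{admissible} if it has at least one of the following types.
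\begin{itemize}
\item \emph{Corner type}: at some $t_0$, its one-sided derivatives exist, are different, and have positive product.
\item \emph{Smooth type}: it is $C^2$ and non-affine on some open interval. We then fix $t_0$ in that interval with $\sigma'(t_0)\sigma''(t_0)\ne0$.
\end{itemize}
\end{definition}
LeakyReLU has corner type. ELU, SELU, CELU, Softplus, GELU, SiLU and tanh have smooth type. ReLU is not admissible. For $\delta>0$ put
\begin{equation}\label{eq:zoom}
\sigma_\delta(t)=\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\,\sigma'_+(t_0)}.
\end{equation}
As $\delta\to0$, this tends to the identity for the smooth type and to some $\LR_\beta$ for the corner type. Moreover, $\LR_\beta^{-1}(t)=-\beta^{-1}\LR_\beta(-t)$, and $\LR_\beta(t+a)-a\to t$ as $a\to\infty$. Hence, within $\mathcal N_w(L)$, any coordinate can be passed through a layer unchanged. For the corner type, one layer can apply $\LR_\beta$ or its inverse to one coordinate and fix the others.

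\subsection{Properties of Shears in DNNs}
\begin{definition}[Shear and Cost]
For continuous $h:\R^d\to\R$, the \emph{shear} by $h$ is $S_h(x,y)=(x,y+h(x))$. Any coordinate of $\R^{d+1}$ may play the role of $y$. The \emph{cost} $\cost(h)$ is the least $L$ with $S_h\in\mathcal N_{d+1}(L)$, or $\infty$ if there is none.
\end{definition}

\begin{lemma}[Linear Rules]\label{lem:lin}
Let $\sigma$ be admissible. Affine functions have cost $0$. The functions of cost at most $L$ are closed under locally uniform limits. For scalars $a,b$ and a surjective affine map $T$,
\[
\cost(ah+bh')\le\cost(h)+\cost(h'),\qquad \cost(h\circ T)\le\cost(h),\qquad
\cost\big(h(x_1+u(\hat x),\hat x)\big)\le\cost(h)+2\cost(u).
\]
\end{lemma}
\begin{proof}
The first two statements follow from the definition. Composing shears adds their functions, and conjugating by a scaling of $y$ multiplies $h$ by a scalar. For $h\circ T$, add unchanged coordinates and conjugate by an affine automorphism. For the last inequality, conjugate by the shear $x_1\mapsto x_1+u(\hat x)$.
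\end{proof}

The next lemma permits a non-injective substitution without an extra neuron. It can be iterated because the coefficient of $\cost(h)$ is $1$.

\begin{lemma}[Chain Rule]\label{lem:chain}
Let $\sigma$ be admissible. Suppose either that $u,h$ are polynomials, or that $u(x)=p(x_1)$ with $p$ PL and $h$ is continuous with $h(p(t),\cdot)=0$ at every breakpoint $t$ of $p$. Then
\[
\cost\big(\partial_1u(x)\,h(u(x),\hat x)\big)\le\cost(h)+2\cost(u).
\]
\end{lemma}
\begin{proof}
The map $H(x,y)=(u(x)+\delta y,\hat x,x_1)$ and its inverse belong to $\mathcal N_{d+1}(\cost(u))$. With $v=h(u(x)+\delta y,\hat x)$, we have
\[
H^{-1}S_{-\delta h}H(x,y)=\Big(x_1-\delta v,\ \hat x,\ y+\frac{u(x)-u(x_1-\delta v,\hat x)}{\delta}\Big).
\]
We claim that this tends to the required shear, uniformly on compact sets, as $\delta\to0$. For polynomials this is clear. In the PL case the quotient equals $p'(x_1)v$ unless a breakpoint lies between $x_1$ and $x_1-\delta v$. If one does, then $x_1$ is within $O(\delta)$ of it. By the hypothesis on $h$, both the quotient and $p'(x_1)h(p(x_1),\hat x)$ are then uniformly small.
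\end{proof}

\emph{From here to the end of Subsection~\ref{sec:shears}, all cost estimates are for the corner type.} The smooth type is treated in Appendix~\ref{app:smooth}.

\begin{lemma}[Absolute Values]\label{lem:abs}
We have $\cost(|h|)\le4\cost(h)+2$. Hence a maximum, minimum or median of $O(1)$ functions of cost at most $L$ has cost $O(L+1)$, and a univariate PL function with $k$ breakpoints has cost $O(k)$.
\end{lemma}
\begin{proof}
Fix $x$ and send $y$ to $\LR_\beta^{-1}\big(\LR_\beta(y+ah(x))+h(x)\big)-ah(x)$, where $a>0$. This map lies in $\mathcal N_{d+1}(3\cost(h)+2)$. If $a|h(x)|>|y|$, its value is $y+\LR_\beta^{-1}(h(x))$. In all cases it moves $y$ by at most $\max(1,1/\beta)|h(x)|$. So it tends locally uniformly to the shear by $\LR_\beta^{-1}\circ h$ as $a\to\infty$. Finally, $|h|$ is a linear combination of $h$ and $\LR_\beta^{-1}\circ h$.
\end{proof}

For a power of two $N\ge2$, let $\Delta_N(t)=\dist(t,2\Z)$ on $[0,N]$ and $\Delta_N(t)=0$ elsewhere.

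\begin{lemma}[Periodic Extension]\label{lem:per}
Let $h\ge0$ be continuous and vanish unless $0<x_1<1$. Then $h(\Delta_N(x_1),\hat x)$ and $\sum_{j=0}^{N-1}h(x_1-j,\hat x)$ have cost $O(\cost(h)+\log N)$.
\end{lemma}
\begin{proof}
Write $N=2^k$. Put $p_i(t)=\min(t,2^{i+1}-t)$, $h_0=h$ and $h_{i+1}(x)=p_i'(x_1)h_i(p_i(x_1),\hat x)$. Inductively, $h_i$ vanishes unless $0<x_1<2^i$. So Lemma~\ref{lem:chain} applies at each step, and $\cost(h_k)\le\cost(h)+O(k)$. For $x_1\in[0,N]$, the function $h_k$ is the odd $2$-periodic extension of $h$. The two required functions are $|h_k|$ and $h_k(x)_++h_k(x_1-1,\hat x)_+$.
\end{proof}

A \emph{wave} is a function $\sum_{j=0}^{N-1}\phi(at+b-j)$ of one coordinate $t$, where $N$ is a power of two and $\phi\ge0$ is a trapezoid or tent that is symmetric about $1/2$ and vanishes outside $(0,1)$. By Lemma~\ref{lem:per}, it has cost $O(1+\log N)$. The function $\Delta_N$ is a wave.

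Let $0<\rho<1/2$. Let $\phi_\rho$ be the trapezoid that equals $1$ on $[\rho,1-\rho]$ and has support $[\rho/2,1-\rho/2]$. For a power of two $N$ and $U\subset\{0,\dots,N-1\}^m$, define the \emph{table}
\[
\chi_U(x)=\sum_{j\in U}\ \min_{1\le a\le m}\phi_\rho(x_a-j_a).
\]
\begin{lemma}[Bit Extraction by Shears]\label{lem:table}
We have $\cost(\chi_U)=O(N^{m/2})$, uniformly in $U$ and $\rho$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

\section{Optimal Depth for Universal Approximation}
In this section
\[
w=\max(2m+1,\ m+3,\ n),
\]
which equals $\max(2m+1,n)$ if $m\ge2$ or $n\ge4$. In Subsection~\ref{sec:embed} we construct an embedding $g:\R^m\to\R^w$ whose first $n$ coordinates approximate the target after rescaling. In Subsection~\ref{sec:shears} we obtain $g$ from an affine embedding by $O(1)$ shears of cost $O(D)$. In Subsection~\ref{sec:depth} we deduce the depth bounds.

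\subsection{An Error-Correcting Embedding}\label{sec:embed}
Let $0<\tau<1/2$ be a constant, to be fixed in Lemma~\ref{lem:sep} in terms of $m$ and $w$ only. Call $x\in\R^m$ \emph{regular} if $\langle x_a\rangle\ge\tau$ for all $a$.

\begin{lemma}[Integer-Valued Approximation]\label{lem:quant}
There are polynomially bounded powers of two $K\ge8$ and $Q\ge1/\eps$, with $K^{-\min(s,1)}\le\eps$, that have the following property. For every $f\in\mathcal H^s_{m,1}$ there is $q:\R^m\to[0,4Q]$, with cost $O(D)$ and polynomially bounded Lipschitz constant, that vanishes outside $[0,K]^m$ and satisfies
\[
q(x)\in\Z,\qquad |q(x)/Q-2-f(x/K)|=O(\eps)
\]
at every regular $x\in[0,K]^m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

Each coordinate will use its own grid. Fix offsets $o_1,\dots,o_w\in(0,1)^m$ such that $1$ and all the entries $o_{ia}$ are linearly independent over $\mathbb Q$. Call $x$ \emph{$i$-regular} if $x-o_i$ is regular. We require $2\tau<\langle o_{ia}-o_{ja}\rangle$ for all $a$ and $i\ne j$. Each axis then causes irregularity for at most one index, so
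\begin{equation}\label{eq:few}
\text{every $x$ is $i$-regular for all but at most $m$ indices $i$.}
\end{equation}
Put $\Omega=[0,K+1]^m$. For $\xi\in[0,1]^m$ put $x(\xi)=(2,\dots,2)+(K-3)\xi\in[2,K-1]^m$.

\begin{lemma}[Removal of the Gaps]\label{lem:k}
For $f\in\mathcal H^s_{m,n}$ there are $k_1,\dots,k_w:\R^m\to[0,4Q]$, with cost $O(D)$ and polynomially bounded Lipschitz constants, that vanish outside $\Omega$. Each $k_i$ takes integer values at $i$-regular points, and
\begin{equation}\label{eq:approx}
|k_i(x(\xi))/Q-2-f_i(\xi)|=O(\eps)\qquad(i\le n,\ \xi\in[0,1]^m).
\end{equation}
\end{lemma}
\begin{proof}
Put $k_i=0$ for $i>n$. For $i\le n$, apply Lemma~\ref{lem:quant} to $f_i$ and put $q_j=q(\cdot-o_j)$. The function $f_i$ varies by $O(\eps)$ over distances $O(1/K)$. So there is a constant $C_1$ with
\[
|q_j(x)/Q-2-f_i(x/K)|\le C_1\eps
\]
at $j$-regular points of $[1,K]^m$. By \eqref{eq:few}, the function $\bar q=\med(q_1,\dots,q_{2m+1})$ satisfies the same estimate on all of $[1,K]^m$. Define
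\begin{equation}\label{eq:k}
k_i=\med(q_i,\ \bar q-\eta,\ \bar q+\eta),\qquad \eta(x)=2C_1\eps Q+4Q\dist(x,[2,K-1]^m).
\end{equation}
Then $k_i$ lies between $q_i$ and $\bar q$. At $i$-regular points, and also outside $[1,K]^m$, we have $|q_i-\bar q|\le\eta$ and hence $k_i=q_i$. On $[2,K-1]^m$ we have $|k_i-\bar q|\le2C_1\eps Q$, which gives \eqref{eq:approx}. The cost bound follows from Lemma~\ref{lem:abs}.
\end{proof}

We store the input in the fractional parts of the coordinates, using the integer linear forms
\[
\lambda_i(u)=(-1)^i\sum_{a=1}^m i^{a-1}u_a\qquad(1\le i\le w).
\]
\begin{lemma}[Properties of the Forms]\label{lem:forms}
Every square minor of the coefficient matrix of the $\lambda_i$ is nonzero. There is $c_0>0$ such that $\max_{i\in I}\lambda_i(u)\ge c_0\|u\|$ whenever $I\subset\{1,\dots,w\}$ and $|I|\ge w-1$.
\end{lemma}
\begin{proof}
By Descartes' rule of signs, a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. This gives the first statement. Since $w\ge m+3$, deleting two suitable adjacent numbers from $1,\dots,m+3$ leaves indices $i_0<\dots<i_m$ in $I$ of alternating parity. The divided difference at these nodes annihilates polynomials of degree less than $m$, and its coefficients alternate in sign. Thus $\sum_j a_j\lambda_{i_j}=0$ with all $a_j>0$. These forms span the dual space, so one of them is positive at any $u\ne0$. Compactness of the unit sphere gives $c_0$.
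\end{proof}

Choose $M=O(K)$ with $|\lambda_i|<M/2$ on $\Omega$. The affine functions $\ell_i=\frac12+\lambda_i/M$ map $\Omega$ into $(0,1)$. With $\ell=(\ell_1,\dots,\ell_w)$, define
\[
g^{(j)}=\ell+2(k_1,\dots,k_j,0,\dots,0),\qquad g=g^{(w)}.
\]
By \eqref{eq:few}, all but at most $m$ coordinates of $g^{(j)}(x)$ agree with those of $\ell(x)$ modulo $2$. We now show that this is enough to recover $x$.

\begin{lemma}[Absence of Self-intersections]\label{lem:sep}
If $\tau$ is small enough in terms of $m$ and $w$, there is a polynomially bounded $\Lambda_0$ such that
\begin{equation}\label{eq:sep}
\|x-x'\|\le\Lambda_0\,\|g^{(j)}_I(x)-g^{(j)}_I(x')\|
\end{equation}
for all $j$ and all $x,x'\in\R^m$, in each of the following cases:
\begin{enumerate}
\item[(i)] $|I|\ge\max(w-1,2m+1)$;
\item[(ii)] $|I|\ge w-1$, $m\ge2$ and $\langle x_2-x_2'\rangle\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
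Put $u=x-x'$, and let $G$ be the set of $i\in I$ for which both points are $i$-regular. We first claim that, for small $\tau$,
\begin{equation}\label{eq:alt}
|G|\ge m\qquad\text{or}\qquad|\lambda_i(u)|>\tau\ \text{ for some }i\in G.
\end{equation}
This claim involves neither $f$ nor $\eps$. Suppose that it fails along a sequence $\tau\to0$. Pass to a subsequence on which the case, $I$ and $G$ are fixed and $x,x'$ converge modulo $\Z^m$. We use the same letters for the limits and take congruences modulo $1$. Then $|G|<m$ and $\lambda_i(u)\equiv0$ for $i\in G$. In case (ii), also $u_2\equiv0$.

For each $i\in I\setminus G$, choose an axis $a$ with $x_a\equiv o_{ia}$ or $x'_a\equiv o_{ia}$. An axis is chosen at most twice. If $A$ is the set of axes chosen twice, then
\[
|I|-|G|\le m+|A|,
\]
and for each $a\in A$ we have $u_a\equiv o_{ia}-o_{i'a}$ with some $i\ne i'$.

Consider the forms $\lambda_i$, $i\in G$, together with the form $u_2$ in case (ii). They are linearly independent, by Lemma~\ref{lem:forms} and $|G|<m$. Since $|I|\ge2m+1$ in case (i) and $|I|\ge2m$ in case (ii), there are at least $m+1-|A|$ of them. Only $m-|A|$ coordinates lie outside $A$. So some integer combination of these forms is nonzero and involves only coordinates in $A$. It vanishes modulo $1$ at $u$, which contradicts the rational independence of the offsets. This proves \eqref{eq:alt}.

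Now let $x,x'\in\Omega$. For $i\in G$, the difference $g_i^{(j)}(x)-g_i^{(j)}(x')$ is an even integer plus $\lambda_i(u)/M\in(-1,1)$. Its absolute value is therefore at least $|\lambda_i(u)|/M$. The first alternative of \eqref{eq:alt} gives \eqref{eq:sep} because any $m$ of the forms are independent. The second gives \eqref{eq:sep} because $\|u\|\le K+1$.

Finally, suppose that one of the points, say $x'$, is outside $\Omega$. Then $k_i(x')=0\le k_i(x)$, so $g_i^{(j)}(x)-g_i^{(j)}(x')\ge\lambda_i(u)/M$ for every $i$. Lemma~\ref{lem:forms} gives \eqref{eq:sep}.
\end{proof}

\subsection{Realization of the Embedding by Shears}\label{sec:shears}
To pass from $g^{(i-1)}$ to $g^{(i)}$ by a shear, we must compute $k_i(x)$ from the other $w-1$ coordinates. For $w\ge2m+2$ this can be done everywhere. For $w=2m+1$ we first do it on a family of thin slabs.

\begin{lemma}[Realization on Slabs]\label{lem:slab}
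Suppose either that $w\ge2m+2$ and $\theta\equiv1$, or that $m\ge2$ and $\theta:\R^m\to[0,1]$ is a wave in $x_2$, with polynomially bounded parameters, such that $\langle x_2-x_2'\rangle\le\tau$ whenever $\theta(x)\theta(x')>0$. Then there is a homeomorphism $\Phi$ of $\R^w=\R^m\times\R^{w-m}$ with
\[
\Phi(x,0)=g(x)\qquad\text{whenever }\theta(x)=1.
\]
It is composed of one affine automorphism and $w$ shears of cost $O(D)$, and its Lipschitz constant is polynomially bounded.
\end{lemma}
\begin{proof}
Start with the automorphism $(x,y)\mapsto\ell(x)+(0,y)$. Fix $i$, and put $I=\{1,\dots,w\}\setminus\{i\}$ and $\gamma=g_I^{(i-1)}=g_I^{(i)}$. We need a function $h$ with $h(\gamma(x))=2k_i(x)$ whenever $\theta(x)=1$.

For each $G\subset I$ with $|G|=m$, define a candidate for the input by
\[
X_G(z)=\ell_G^{-1}\big((\Delta_{16Q}(z_l))_{l\in G}\big),\qquad z\in\R^I.
\]
Put $\tilde k=\min(k_i,4Q\theta)$ and $\Lambda=2\Lambda_0\Lip(k_i)$, and define
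\begin{equation}\label{eq:h}
h(z)=\max_G\Big(2\tilde k(X_G(z))-\Lambda\,\|z-\gamma(X_G(z))\|\Big)_+ .
\end{equation}

Let $\theta(x)=1$ and $z=\gamma(x)$, and consider $x'=X_G(z)$. If $\theta(x')=0$, the term for $G$ is zero. Otherwise Lemma~\ref{lem:sep} applies and gives
\[
2\tilde k(x')\le2k_i(x')\le2k_i(x)+\Lambda\|\gamma(x)-\gamma(x')\|.
\]
Hence $0\le h(z)\le2k_i(x)$. If $x\notin\Omega$, both bounds are zero. If $x\in\Omega$, then \eqref{eq:few} and $|I|\ge2m$ provide a set $G$ such that $x$ is $l$-regular for all $l\in G$. For these $l$, the number $z_l-\ell_l(x)$ is an even integer in $[0,8Q]$, so $\Delta_{16Q}(z_l)=\ell_l(x)$. Thus $X_G(z)=x$, and $h(z)=2k_i(x)$.

It remains to bound the cost. The coordinates of $X_G$ are affine combinations of waves and cost $O(\log Q)$. Let $v$ be $\tilde k$ or one of the $k_l$. Then $v\circ\ell_G^{-1}$ is nonnegative and vanishes outside $(0,1)^m$. Applying Lemma~\ref{lem:per} in each of its $m$ variables gives $\cost(v\circ X_G)=O(D+\log Q)=O(D)$. By Lemmas~\ref{lem:lin} and~\ref{lem:abs}, $\cost(h)=O(D)$. The Lipschitz bound follows from \eqref{eq:h}.
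\end{proof}

To combine the slabs, we start with a translate of the cube on which $g$ is affine. We slide it into position along the embedded surface, one family of slabs at a time.

\begin{theorem}[Factorization into Boundedly Many Shears]\label{thm:fact}
There is a composition $\Psi$ of $O(1)$ affine automorphisms and shears of $\R^w$, each shear having cost $O(D)$, such that $\Psi(x,0)=g(x)$ for $x\in[1,K]^m$.
\end{theorem}
\begin{proof}
For $w\ge2m+2$, use Lemma~\ref{lem:slab} with $\theta\equiv1$. Otherwise $w=2m+1$ and $m\ge2$. Put $\nu_0=\lceil4/\tau\rceil$. For $\nu=1,\dots,\nu_0$ define the waves
\[
\psi_\nu(x)=\sum_{j=0}^{2K-1}\big(1-|\nu_0(x_2-j)-\nu|\big)_+,\qquad
\theta_\nu(x)=\sum_{j=0}^{2K-1}\min\Big(1,\big(2-|\nu_0(x_2-j)-\nu|\big)_+\Big).
\]
Each $\psi_\nu$ is $\nu_0$-Lipschitz, $\theta_\nu=1$ wherever $\psi_\nu>0$, and $\sum_\nu\psi_\nu=1$ when $1\le x_2\le K$. Let $\Phi_\nu$ be given by Lemma~\ref{lem:slab} for $\theta_\nu$. Put $\Lambda_1=\nu_0\Lambda_0\max_\nu\Lip(\Phi_\nu)$ and $e_1=(1,0,\dots,0)\in\R^m$, and define
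\begin{equation}\label{eq:V}
V_\nu(x,y)=\Big(x+2K\big(\psi_\nu(x)-\Lambda_1\|y\|\big)_+e_1,\ y\Big),\qquad R_\nu=\Phi_\nu V_\nu\Phi_\nu^{-1}.
\end{equation}
Since $\psi_\nu$ does not depend on $x_1$, the map $V_\nu$ is a shear, and its cost is $O(\log K)$. We claim that
\begin{equation}\label{eq:slide}
R_\nu(g(x))=g\big(x+2K\psi_\nu(x)e_1\big)\qquad(x\in\R^m).
\end{equation}

If $\psi_\nu(x)>0$, then $\Phi_\nu(\cdot,0)=g$ on the whole line $x+\R e_1$, and \eqref{eq:slide} follows. If $\psi_\nu(x)=0$, write $g(x)=\Phi_\nu(x',y)$. We must show that $V_\nu$ fixes $(x',y)$. This is clear if $\psi_\nu(x')=0$. Otherwise $g(x')=\Phi_\nu(x',0)$, and Lemma~\ref{lem:sep}(i) with all $w$ coordinates gives
\[
\psi_\nu(x')\le\nu_0\|x'-x\|\le\nu_0\Lambda_0\|\Phi_\nu(x',0)-\Phi_\nu(x',y)\|\le\Lambda_1\|y\|.
\]
So $V_\nu$ fixes $(x',y)$, and \eqref{eq:slide} is proved.

For $x\in[1,K]^m$, the point $x-2Ke_1$ is outside $\Omega$, where $g=\ell$. The slides \eqref{eq:slide} preserve $x_2$ and their lengths add up to $2K$. Therefore
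\[
\Psi(x,y)=R_{\nu_0}\cdots R_1\big(\ell(x-2Ke_1)+(0,y)\big)
\]
satisfies $\Psi(x,0)=g(x)$. It has the required form because $S_h^{-1}=S_{-h}$.
\end{proof}

\subsection{Depth of Networks with Admissible Activation Functions}\label{sec:depth}
\begin{theorem}[Depth Bound at Width $w_*$]\label{thm:main}
Let $\sigma$ be admissible, $s>0$ and $(m,n)\ne(1,3)$. There is $C=C(m,n,s,\sigma)$ with the following property. For every $f\in\mathcal H^s_{m,n}$ and $0<\eps<1/2$, there is a network $F$ with $\sup_{[0,1]^m}\|F-f\|\le\eps$ and
\[
\operatorname{width}(F)\le\min\{m+n,\ \max(2m+1,n)\},\qquad \operatorname{depth}(F)\le C\eps^{-m/(2s)}.
\]
For $(m,n)=(1,3)$ the same conclusion holds with width $4$.
\end{theorem}
\begin{proof}
Let $\sigma$ have corner type. By Theorem~\ref{thm:fact}, $\Psi\in\mathcal N_w(O(D))$. By \eqref{eq:approx} and $Q\ge1/\eps$,
\[
\Big|\frac{\Psi_i(x(\xi),0)}{2Q}-2-f_i(\xi)\Big|=O(\eps)\qquad(i\le n,\ \xi\in[0,1]^m).
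\]
Replace $\Psi$ by a sufficiently close network, and absorb the affine input and output maps into its first and last affine maps. This gives error $O(\eps)$ at width $w$ and depth $O(D)$. The $n$ shears that send $(x,0)$ to $(x,k_1(x),\dots,k_n(x))$ give the same bounds at width $m+n$. For the smooth type, Appendix~\ref{app:smooth} shows that these shears can be replaced by polynomial shears of cost $O(D)$, with an additional error at most $\eps$.

Finally, divide $\eps$ by a constant. We have $\min(m+n,w)=w_*$ unless $(m,n)=(1,3)$, in which case $\min(m+n,w)=4$.
\end{proof}

\begin{corollary}[Continuous Targets and ReLU]\label{cor}
Let $(m,n)\neq(1,3)$.
\begin{enumerate}
\item[(a)] Let $\sigma$ be admissible and $0<\delta<1/2$. A continuous $f:[0,1]^m\to\R^n$ with modulus of continuity $\omega$ is within $2\omega(\delta)$ of a network of width $w_*$ and depth $O(\delta^{-m/2})$.
\item[(b)] Theorem~\ref{thm:main} and part (a) hold for ReLU with width $w_*+1$.
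\end{enumerate}
\end{corollary}
\begin{proof}
(a) We may assume that $\Lambda=\omega(\delta)/\delta>0$. Since $\omega(t)\le\omega(\delta)+\Lambda t$, the $\Lambda$-Lipschitz functions $\tilde f_i(\xi)=\inf_{\xi'}(f_i(\xi')+\Lambda\|\xi-\xi'\|)$ are within $\omega(\delta)$ of $f_i$. Apply Theorem~\ref{thm:main} to $(\tilde f-\tilde f(0))/\Lambda$ with $s=1$ and $\eps=\delta$.

(b) A LeakyReLU layer of width $w_*$ is a composition of $w_*$ maps, each acting on one coordinate. On a compact set, each of these is a ReLU layer of width $w_*+1$. Indeed, $\LR_\beta(t)=t_+-\beta(-t)_+$, and each other coordinate passes through one neuron after a shift.
\end{proof}

Known lower bounds now give optimality in both parameters. The depth argument below is the standard one, as in \cite{Yar}.

\begin{theorem}[Simultaneous Optimality of Width and Depth]\label{thm:opt}
Let $\sigma=\LR_\beta$ and $(m,n)\ne(1,3)$. For each fixed width $W\ge w_*$, the least depth that gives error $\eps$ on $\mathcal H^s_{m,n}$ is $\Theta(\eps^{-m/(2s)})$ as $\eps\to0$, with constants that may depend on $W$. If $n\ge2m$, no width smaller than $w_*$ has the UAP.
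\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, sums of disjoint smooth bumps show that the first component of a map in $\mathcal H^s_{m,n}$ can take arbitrary values $\pm2\eps$ on a grid of at least $c\eps^{-m/s}$ points, where $c>0$. The signs of the first outputs of the approximating networks thus shatter this grid. Padding with unused neurons and identity layers, we may assume that they share one architecture of width $W$ and depth $L$. For a fixed piecewise polynomial activation, an architecture with $P$ parameters and $P'$ units has VC dimension $O(PP')$ \cite{BHLM}. Here this is $O(W^3L^2)$, which gives the lower bound.

Width $n$ is necessary for the UAP by \cite{Cai}. For $n=2m$, width $2m+1$ is necessary by \cite{KMP}; see also \cite{YZZ}.
\end{proof}

For the excluded pair we have the following weaker estimate.
\begin{proposition}[Curves in $\R^3$]\label{prop:curve}
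Let $(m,n)=(1,3)$. Width $3$ has the UAP for every admissible activation. For the corner type, width $3$ and depth $O(\eps^{-1/\min(s,2)})$ give error $\eps$ on $\mathcal H^s_{1,3}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

\section{Discussion}
A network does not need separate neurons for its input in order to approximate at depth $O(D)$. The input can be stored in the fractional parts of the rescaled outputs. With $2m+2$ coordinates, any one of them can be updated from the others. With $2m+1$ coordinates this works on slabs, and sliding combines the slabs.

Several questions remain. Sliding needs a second input direction, and we do not know whether width $3$ attains depth $O(D)$ for curves in $\R^3$. We have proved optimality of the depth for LeakyReLU, and do not claim it for activations such as ELU. For $n<2m$ the width $w_*$ need not be minimal, and our method says nothing about smaller widths. Finally, the constructions use weights of unrestricted size and precision. It would be useful to know the best rate at width $w_*$ under a bound on the weights.

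\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:table}}\label{app:table}
Choose a power of two $B\ge2$ with $N^m\le B^2\le4N^m$. Give the cell $j$ the number $\sum_aN^{a-1}j_a$. For $0\le k<B^2$, let $b_k=1$ if $k$ is the number of a cell in $U$, and let $b_k=0$ otherwise.

\emph{Step 1: detecting a digit.} Let $p_i(t)=\dist(t,\{0,\,2\cdot6^i,\,4\cdot6^i\})$, and let $v_i$ be a tent that is positive exactly on $(4\cdot6^i,5\cdot6^i)$. Define
\[
F_0=0,\qquad F_{i+1}=p_i'\cdot(F_i\circ p_i)+v_i.
\]
By induction, $F_i$ vanishes at $0$ and on $[6^i,\infty)$. At its breakpoints, $p_i$ takes the values $0$ and $6^i$. So Lemma~\ref{lem:chain} applies at each step, and $\cost(F_B)=O(B)$.

For $d\in\{0,2,4\}$ and $d6^i<t<(d+1)6^i$, we have $F_{i+1}(t)=F_i(t-d6^i)+v_i(t)$. Let $0\le a<6^B$ be an integer whose base-$6$ digits are even. It follows by induction that $F_B$ is positive on $(a,a+1)$ if some digit of $a$ is $4$, and is zero there otherwise. Let $H$ be the minimum of $|F_B|$ and the wave that equals $\langle t\rangle$ on $[0,8^B]$ and $0$ elsewhere. Then $H$ has the same property, vanishes on $\Z$, and has cost $O(B)$.

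\emph{Step 2: forming the address.} For $k=Bi+l$ with $0\le i,l<B$, put
\[
\vartheta_i=2\sum_{l'=0}^{B-1}b_{Bi+l'}6^{l'},\qquad a_k=\vartheta_i+2\cdot6^l,\qquad E_k=[k+\rho/4,\ k+1-\rho/4].
\]
The base-$6$ digits of $a_k$ are even, and one of them is $4$ exactly when $b_k=1$.

Let $u_1$ be the PL function that equals $\vartheta_i$ on the convex hull of $E_{Bi}\cup E_{Bi+B-1}$, is affine between these intervals, and is constant on the two remaining rays. Let $u_0\ge0$ be the PL function that vanishes outside $(0,B)$, maps each $E_l$ with $l<B$ affinely and increasingly onto $[2\cdot6^l,2\cdot6^l+1]$, and is affine on the remaining subintervals of $[0,B]$. Both have $O(B)$ breakpoints. By Lemma~\ref{lem:per}, after rescaling,
\[
p(t)=u_1(t)+\sum_{i=0}^{B-1}u_0(t-Bi)
\]
has cost $O(B)$. It maps $E_k$ affinely and increasingly onto $[a_k,a_k+1]$. Its breakpoints are endpoints of the $E_k$ or multiples of $B$. At the latter, its value is an average of two even integers. So $p$ is an integer at every breakpoint, and Lemma~\ref{lem:chain} shows that $h=p'\cdot(H\circ p)$ has cost $O(B)$. In the interior of $E_k$, the function $h$ is positive if $b_k=1$ and zero if $b_k=0$.

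\emph{Step 3: several variables.} Let $u$ be PL, with $O(N)$ breakpoints, and equal to $k$ on $E_k$ for $0\le k<N$. Put
\[
\tilde h(x)=h\Big(x_1+\sum_{a=2}^mN^{a-1}u(x_a)\Big).
\]
The sum is empty for $m=1$, and $N\le B$ for $m\ge2$. So $\cost(\tilde h)=O(B)$ by Lemma~\ref{lem:lin}. On the compact cube $j+[\rho/2,1-\rho/2]^m$, the function $\tilde h$ is positive if $j\in U$ and zero otherwise. The table $\chi_{\rm all}$ of the full grid is a minimum of $m$ waves. For large $\Lambda$ we have $\chi_U=\min(\chi_{\rm all},\Lambda|\tilde h|)$, which has cost $O(B)$. \qed

\subsection{Proof of Lemma~\ref{lem:quant}}\label{app:quant}
Put $J=\lceil s^{-1}\log_2(1/\eps)\rceil$, $\mu=\lceil sJ\rceil$, $K=2^{\mu+J+2}$ and $Q=2^{\mu+r}K^r$.

On a half-open dyadic cube $E\subset[0,1)^m$ of side $2^{-j}$, where $j\le J$, use the rescaled local variable $\zeta\in[0,1)^m$. Write the degree-$r$ Taylor polynomial of $f$ at the lower corner of $E$ in this variable, and round its coefficients to $2^{-\mu}\Z$. The resulting polynomial $P_E$ is within $O(2^{-sj})$ of $f$ on $E$. Let $E'$ be the parent of $E$, with $P_{E'}=0$ if $j=0$. The local variable of $E'$ is $(\zeta+b)/2$ for some $b\in\{0,1\}^m$, so
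\[
P_E-P_{E'}=2^{-\mu-r}\sum_{|\alpha|\le r}a_{E,\alpha}\zeta^\alpha,\qquad a_{E,\alpha}\in\Z.
\]
Equivalence of norms on polynomials of degree at most $r$ gives $|a_{E,\alpha}|=O(2^{s(J-j)})$. These integers therefore have $O(J-j+1)$ binary digits. Let $U(j,\alpha,l,\pm)$ be the set of cubes of side $2^{-j}$ for which the $l$-th binary digit of $(\pm a_{E,\alpha})_+$ is $1$.

For regular $x\in[0,K]^m$ put $\xi=\lfloor x\rfloor/K$, and let $\zeta_j$ be the local variable of $\xi$ at level $j$. Then $K^r\zeta_j^\alpha$ lies in $[0,K^r]$ and is an integer polynomial of degree at most $r$ in the $O(J)$ binary digits of the $\lfloor x_a\rfloor$. At regular points each digit agrees with a wave, and a product of digits equals their minimum. So $K^r\zeta_j^\alpha$ agrees at regular points with a linear combination $Y_{j,\alpha}$ of $1$ and $O(J^r)$ minima of at most $r$ waves. Its cost is $O(J^{r+1})$.

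Using tables with $N=2^j$ and $\rho=\tau2^j/K$, define
\begin{equation}\label{eq:q}
\begin{aligned}
q_0(x)&=2Q+\sum_{j=0}^J\ \sum_{\alpha,l,\pm}\pm2^l\min\big(K^r\chi_{U(j,\alpha,l,\pm)}(2^jx/K),\ Y_{j,\alpha}(x)\big),\\
q(x)&=\min\big(q_0(x)_+,\ 4Q\min_a\phi(x_a)\big),
\end{aligned}
\end{equation}
where $\phi$ is the trapezoid with support $[0,K]$ that equals $1$ on $[\tau,K-\tau]$. At a regular $x\in[0,K]^m$, every term of $q_0$ is an integer. The sum telescopes to $q_0(x)=2Q+QP_E(\xi)$, where $E$ is the cube of level $J$ containing $\xi$. Thus $q_0$ satisfies the required error bound. Clipping to $[0,4Q]$ preserves integrality and does not increase the error, since $|f|\le1$.

All coefficients and slopes in \eqref{eq:q} are polynomially bounded. By Lemma~\ref{lem:table},
\[
\cost(q)=O\Big(\sum_{j=0}^J(J-j+1)\big(2^{jm/2}+J^{r+1}\big)\Big)=O(2^{Jm/2})=O(D).
\]
This completes the proof. \qed

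\subsection{Proof of Theorem~\ref{thm:main} for the Smooth Type}\label{app:smooth}
The functions in \eqref{eq:k}, \eqref{eq:h}, \eqref{eq:V} and \eqref{eq:q} do not depend on $\sigma$. We approximate them by polynomials. All costs in this subsection refer to an activation of smooth type.

\emph{Step 1: products and compositions.} In \eqref{eq:zoom} we have $\sigma_\delta(t)=t+\kappa\delta t^2+o(\delta)$ locally uniformly, with $\kappa\ne0$. Hence
\[
\big(\sigma_\delta(\delta y+h(x))-h(x)\big)/\delta\longrightarrow y+\kappa h(x)^2,
\]
and $\cost(h^2)\le2\cost(h)+1$. For polynomials $h,u$ we deduce
\begin{equation}\label{eq:poly}
\cost(\partial_1h)\le2\cost(h),\qquad \cost(hu)+\cost\big(h(u,\hat x)\big)=O(\cost(h)+\cost(u)+1).
\end{equation}
The derivative is a limit of difference quotients, and the product follows by polarization. For the composition, use
\[
h(u,\hat x)=\frac{d}{dt}\Big|_{t=0}\Big[(\partial_1u+t)\,h(u+tx_1,\hat x)\Big]-x_1\Big[\partial_1u\cdot(\partial_1h)(u,\hat x)\Big].
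\]
Lemma~\ref{lem:chain} bounds the cost of both brackets, uniformly in $t$. By repeated halving, \eqref{eq:poly} shows that a product of $k$ polynomials of cost at most $L$ has cost $k^{O(1)}(L+1)$. The same holds for a composition of $k$ univariate polynomials.

\emph{Step 2: absolute values and waves.} Say that a function $h$, which may depend on $\eps$, has \emph{approximate cost} $L$ if, for every fixed $A\ge1$, it is within $\eps^A$ on the box $[-\eps^{-A},\eps^{-A}]^d$ of a polynomial of cost $O_A(L+\log^{O(1)}(1/\eps))$. All such estimates below are uniform in the target and in the tables.

The odd polynomial $Z(t)=(3t-t^3)/2$ maps $[-1,1]$ increasingly onto itself. It satisfies $Z(t)\ge11t/8$ on $[0,1/2]$ and $1-Z(t)\le\frac32(1-t)^2$ on $[0,1]$. So, for small $\delta,\delta'$, an iterate $Z^{\circ k}$ with $k=O(\log(1/\delta)+\log\log(1/\delta'))$ is within $\delta'$ of the sign function on $\delta\le|t|\le1$. Rescaling $tZ^{\circ k}(t)$ shows that $|t|$ has approximate cost $0$.

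The function $\Delta_N$ is the positive part of the composition of the $\log_2N$ folds in Lemma~\ref{lem:per}. These folds are $1$-Lipschitz and fix $0$, so the errors from approximating them add. Every wave is $\Delta_N$, for some $N$, preceded by an affine map and followed by a PL function with $O(1)$ breakpoints. Thus waves with polynomially bounded parameters have approximate cost $0$.

Consider functions whose Lipschitz constants and values at $0$ are polynomially bounded. Each of the following operations preserves this class. By \eqref{eq:poly}, applied to approximations with a larger $A$, each gives a function whose approximate cost is at most a constant times the sum of those of its operands:
\begin{itemize}
\item a linear combination of $\log^{O(1)}(1/\eps)$ functions, with polynomially bounded coefficients;
\item an absolute value, and hence a maximum, minimum or median of $O(1)$ functions;
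\item a surjective affine substitution with polynomially bounded coefficients;
\item the substitution of $\Delta_N(x_a)$ for $x_a$, with polynomially bounded $N$.
\end{itemize}

\emph{Step 3: lacunary sums.} Let $\mathsf T_k$ be the Chebyshev polynomials. We claim that $P=\sum_{i=0}^ka_i\mathsf T_{2^i}$ has cost $O(k+1)$. Put $V=\sum_i4^{-i}a_i\mathsf T_{2^i}$. Then $V=a_0t+V_1\circ\mathsf T_2$, where $V_1$ has the same form and one term fewer. Thus $V'=a_0+\mathsf T_2'\cdot(V_1'\circ\mathsf T_2)$, and Lemma~\ref{lem:chain} gives $\cost(V')=O(k)$ by induction. Chebyshev's equation gives $P=tV'-(1-t^2)V''$, so \eqref{eq:poly} proves the claim.

For $v\in\R^B$ with $\|v\|\le4$, put $F_v(t)=\sum_{l=0}^{B-1}v_l\cos(16^lt)$. Since $|\mathsf T_k'|\le k^2$ on $[-1,1]$, for $|t|\le2^b$ we have
\begin{equation}\label{eq:cos}
\Big|F_v(t)-\sum_{l=0}^{B-1}v_l\,\mathsf T_{2^{4l+b}}\big(1-2^{-2b-1}t^2\big)\Big|\le4B\,16^{2B}t^44^{-b}.
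\end{equation}
Taking an integer $b=O(B)$, we can approximate $F_v$ on $|t|\le CB$ to within $2^{-CB}$ at cost $O(B)$, for any fixed $C$.

\emph{Step 4: tables.} Let $N$ and $1/\rho$ be polynomially bounded, and take $B$ and $b_k$ from Appendix~\ref{app:table}. We show that $\chi_U$ has approximate cost $B$. Put $\Gamma_v(t,z)=\frac12(F_v(t)-F_v(t+\pi z))$. At $z=16^{-l}$, the terms of index larger than $l$ cancel. Bounding the terms of smaller index gives
\begin{equation}\label{eq:Gamma}
|\Gamma_v(t,16^{-l})-v_l\cos(16^lt)|\le\frac{\pi}{30}\|v\|\le\frac19\|v\|.
\end{equation}
In particular, the linear map $v\mapsto(\Gamma_v(0,16^{-i}))_{i<B}$ is within $1/9$ of the identity. So there is $v$ with $\|v\|\le\frac98\cdot\frac{16\pi}{15}<4$ such that
\[
\Gamma_v(0,16^{-i})=t_i:=\pi\sum_{l=0}^{B-1}(1-b_{Bi+l})16^{-l}\qquad(0\le i<B).
\]
Modulo $2\pi$, the number $16^lt_i$ is within $\pi/15$ of $\pi(1-b_{Bi+l})$. Define
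\[
\Xi(z,z')=\Gamma_{(1,\dots,1)}\big(\Gamma_v(0,z),z'\big).
\]
By \eqref{eq:Gamma}, $\Xi(16^{-i},16^{-l})$ is at least $0.8$ if $b_{Bi+l}=1$, and at most $-0.8$ otherwise. Also $|\Xi|\le B$ and $\Lip(\Xi)\le2^{O(B)}$. By \eqref{eq:poly} and \eqref{eq:cos}, $\Xi$ is within $0.1$ on $[0,1]^2$ of a polynomial, and substituting two polynomials of cost at most $L$ into it costs $O(B+L)$.

Consider the cube $j+[\rho/2,1-\rho/2]^m$ with number $Bi+l$. Since $N$ and $B$ are powers of two, each binary digit of $i$ or $l$ is either identically zero or a digit of some $j_a$. In the latter case it agrees on all these cubes with a wave $d$ with values in $[0,1]$. Approximate $\frac34(2d-1)$ to within $1/4$ on the box, apply $O(\log B)$ iterations of $Z$, and map $[-1,1]$ affinely onto $[0,1]$. This gives a polynomial with values in $[0,1]$ on the box, which is within $2^{-CB}$ of the digit on the cubes. Here $C$ can be any fixed constant.

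If $d_k$ are the binary digits of $i$, then $16^{-i}=\prod_k(1-(1-16^{-2^k})d_k)$, and likewise for $l$. Substitute the approximate digits in these products, and substitute the products in the approximation of $\Xi$. For large $C$ we obtain a polynomial $\Pi$ of cost $O_A(B+\log^{O(1)}(1/\eps))$ such that $|\Pi|\le B+1$ on the box, $\Pi\ge1/2$ on the cubes of $U$, and $\Pi\le0$ on the other cubes. (We take $A$ large enough that the box contains the grid.) Hence $\chi_U=\min(\chi_{\rm all},2\Pi_+)$. Approximating $\chi_{\rm all}$ and the absolute values as in Step 2 proves the assertion.

\emph{Step 5: conclusion.} By \eqref{eq:q}, \eqref{eq:k}, \eqref{eq:h} and \eqref{eq:V}, every shear function used in Theorem~\ref{thm:main} is obtained from affine functions, waves and tables by the operations of Step 2, nested to bounded depth. The sum at the end of Appendix~\ref{app:quant} therefore shows that each has approximate cost $D$. There are $O(1)$ shears and affine maps, and their Lipschitz constants and values at $0$ are polynomially bounded. For a large fixed $A$, replacing each shear function by its polynomial approximation changes the composition by at most $\eps$ on $[1,K]^m\times\{0\}$. The total cost is $O(D+\log^{O(1)}(1/\eps))=O(D)$. \qed

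\subsection{Proof of Proposition~\ref{prop:curve}}\label{app:curve}
Approximate the target by the PL path with values $v_j$ at $j/k$, $0\le j\le k$, where $k\ge3$ and no four of the $v_j$ are coplanar. For a target in $\mathcal H^s_{1,3}$, we can achieve error $\eps/2$ with $k=O(\eps^{-1/\min(s,2)})$.

Start with the segment $[v_0,v_1]$. Suppose that we have constructed an arc with vertices $v_0,v_1',\dots,v_{j-1}',v_j$, where each $v_i'$ is sufficiently close to $v_i$. By general position, the line through $v_j$ and $v_{j+1}$ meets this arc only at $v_j$. Let $T:\R^3\to\R^2$ be an affine map whose zero set is that line. The map
\[
z\longmapsto z+(1-\|Tz\|/\delta)_+\,(v_{j+1}-v_j)
\]
is affinely conjugate to a shear, whose cost is $O(1)$ for the corner type. For small $\delta$ it fixes the arc except for an arbitrarily short final segment $[v_j',v_j]$, which it maps affinely onto $[v_j',v_{j+1}]$.

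After $k-1$ steps, precompose with the increasing PL map that sends each $j/k$ to the parameter of the $j$-th vertex. That map is computed by one shear of cost $O(k)$. The result is arbitrarily close to the chosen path, which proves the statement for the corner type. For the smooth type, every polynomial has finite cost by \eqref{eq:poly}. The Weierstrass theorem then shows that networks of width $3$ approximate all these shears. \qed

\end{document}
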